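# Concatenation on a rapid radiation returns clades whose sizes are powers of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multispecies coalescent, likelihood and parsimony can converge to an incorrect tree when they are applied to concatenated genes. We ask which tree they converge to. For a rapid radiation and a low substitution rate, we show that its local shape does not depend on the species tree. For each $k$, all but a bounded number of taxa are placed in perfectly balanced subtrees with exactly $2^k$ leaves. The bound is independent of the number of taxa, and there are no exceptions when that number is divisible by a large enough power of two. Consequently, in this regime concatenation loses more than half of the splits of a large Yule species tree, and almost all the splits of a caterpillar. The six-taxon comparison of Roch and Steel (2015) is the smallest instance of this bias.

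**Keywords:** concatenation, multispecies coalescent, maximum likelihood, parsimony, tree shape

## 1. Introduction

A common way to estimate a species tree is to join the alignments of many genes and fit a single tree to the result. This ignores incomplete lineage sorting, which causes the genealogy to vary from gene to gene. The variation is greatest in a rapid radiation, where many speciation events occur within a short time.

The simulations of Kubatko and Degnan (2007) indicated that maximum likelihood (ML) on a concatenation can converge to a wrong tree, and Roch and Steel (2015) proved this for six taxa. Their argument reduces likelihood to parsimony, and the species tree to a single Kingman coalescent. In that limit the tree with three cherries has a smaller expected parsimony score than the caterpillar. Mendes and Hahn (2018) examined the mechanism of the failure for four taxa. Rickert, Fan and Hahn (2025) showed that, under infinite sites, maximum parsimony (MP) is consistent for unrooted trees on five taxa and has a zone of inconsistency from six taxa on. Inconsistency is also known for partitioned likelihood (Roch, Nute and Warnow, 2019) and for minimizing deep coalescences (Than and Rosenberg, 2011).

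These results show that some wrong tree beats the true one. They do not say which tree wins when there are many taxa, or whether it differs from the species tree in one edge or in most edges. To find out, one must minimize an expected parsimony score over all trees.

The scores in question are those of characters with independent leaf states. For a fair coin, the distribution of the score does not depend on the tree (Steel, 1993), although the MP tree for a finite sample still has a shape bias (Fischer et al., 2015). For a biased coin, Steel, Goldstein and Waterman (1996) gave recursions and a central limit theorem for the score on a given tree. We know of no earlier description of the minimizing trees.

Our main result (Theorem 1) says that the winning tree is assembled from perfectly balanced blocks, whatever the true topology. Nearly all its small clades therefore have size $2,4,8,\dots$, and true clades of other sizes are lost. The reductions to parsimony and to a single population follow Roch and Steel (2015). The new part is the minimization, which uses a random doubling of subtrees in the spirit of the reflection arguments of statistical mechanics (Fröhlich et al., 1978).

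## 2. Definitions and main result

All trees are binary. The model has the following ingredients.

- An ultrametric species tree $\sigma$ on $n\ge4$ taxa, with equal population sizes and one lineage sampled per taxon. Time is scaled so that two lineages in a population coalesce at rate 1. The *duration* $\tau$ is the time between the first and last speciation events. Pendant edges may have any length.
- Independent gene trees for $g$ genes, drawn from the multispecies coalescent on $\sigma$. Each carries $\ell=\ell(g)\ge1$ sites, which evolve independently under the symmetric $r$-state model with substitution rate $\theta$.
- The unrooted ML and MP trees for the concatenated alignment. ML treats all sites as i.i.d. on one tree under the symmetric $r$-state model, with branch lengths optimized in $[0,\infty]$.

A *pendant subtree* of an unrooted tree is a rooted tree cut off by deleting one edge. A pendant subtree of a rooted tree consists of a vertex, possibly the root, and its descendants. We write $(A,B)$ for the rooted tree whose two maximal proper pendant subtrees are $A$ and $B$, in either order.

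The *perfect* trees are the single leaf $P_0$ and the trees $P_{k+1}=(P_k,P_k)$. Let $Z_k(W)$ be the number of leaves of $W$ that lie in no pendant copy of $P_k$.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ with the following property. For every $\sigma$ and $r\ge2$ there is $\theta_0>0$ such that, if $0<\theta<\theta_0$, then with probability tending to 1 as $g\to\infty$, uniformly in $\ell$, every ML tree and every MP tree $W$ satisfies:*

*(i) $Z_k(W)\le C\,(8/3)^k\,(1+n^2\tau)$ for all $k\ge1$;*

*(ii) $Z_k(W)=0$ whenever $2^{k+k_0}$ divides $n$, provided that $\tau$ is below a positive threshold depending only on $n$.*

Thus if $\tau\le n^{-2}$, the number of exceptional taxa is bounded for each $k$. If $\tau=o(1/n)$, it is $o(n)$.

**Corollary 1.** *Let $n\to\infty$ with $n\tau\to0$, and let $W$ satisfy (i).*

*(a) If the topology of $\sigma$ has the Yule distribution, then with probability tending to 1 at least 52% of its nontrivial splits are absent from $W$.*

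*(b) If $\sigma$ is a caterpillar, then only $o(n)$ of its nontrivial splits occur in $W$.*

## 3. Heuristic argument and a key preliminary result

We first explain why perfect trees should appear, and then prove the identities on which Section 4 rests.

Consider a pendant subtree $(A,B)$, and toss a fair coin to replace it by $(A,A)$ or $(B,B)$. On average this preserves the number of leaves, and it changes the expected parsimony score by a quadratic form in the difference between $A$ and $B$. If the form were always positive, repeated doubling would lead from any tree to a perfect one while steadily lowering the score. A nearly optimal tree could then have few imperfections.

The form is not always positive. Most of the proof consists in showing that it is positive after averaging over allele frequencies, apart from one configuration whose loss is recovered at the next vertex.

Give the leaves independent states, $-$ with probability $p$ and $+$ with probability $q=1-p$. Let $s(W)$ be the expected parsimony score of this character on $W$, regarded as a function of $p$. From now on $0<p<1/2$ and $u=q-p$, and we put

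$$\langle f\rangle=\int_0^{1/2}\frac{f\,dp}{pq}=2\int_0^1\frac{f\,du}{1-u^2}.$$

We will see in Claim 7 that concatenation on a rapid radiation approximately minimizes $K(W)=2\langle s(W)\rangle$.

Fitch's (1971) algorithm gives the root of a rooted tree $A$ the state $+$, $-$ or $0$, where $0$ stands for the set $\{+,-\}$. The state of $(A,B)$ is the sign of the sum of the states of $A$ and $B$. Let $a_A,b_A,c_A$ be the probabilities of $+,-,0$, and define

$$u_A=a_A-b_A,\qquad t_A=c_A-b_A,\qquad y_A=1-3c_A.$$

These satisfy

$$3b_A+3t_A+y_A=1,\qquad u_A=y_A+2t_A,\qquad 3b_A=1-u_A-t_A,\qquad 6b_A=2-3u_A+y_A.$$

For $D=(A,B)$ we have $b_D=b_Ab_B+b_Ac_B+c_Ab_B$, and likewise for $a_D$. Hence

$$
\begin{aligned}
u_D&=\tfrac12u_A(1+c_B)+\tfrac12u_B(1+c_A),\\
y_D&=\tfrac12(3u_Au_B-y_Ay_B),\\
t_D&=t_At_B+u_Ab_B+u_Bb_A.
\end{aligned}\tag{1}
$$

Given a rooted tree $T$, attach above its root an extra leaf $\oplus$ whose state is always $+$. Let $s^+(T)=s(T)+b_T$ be the expected score of the enlarged tree.

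The *environment* of a pendant subtree of $T$ is the rest of the enlarged tree, rooted at the point of attachment. The environment of $T$ itself is $\oplus$. Every other environment has the form $(S,E')$, where $S$ is the sibling and $E'$ is the environment of the parent. Induction in (1) shows that every tree or environment $A$ satisfies

$$u_A\ge u,\qquad -\tfrac12\le y_A\le1,\qquad c_A\le\tfrac12.\tag{2}$$

**Proposition 1.** *(a) (Doubling.) Let $(A,B)$ be a pendant subtree of $T$ with environment $E$. Replacing it by $(A,A)$ or $(B,B)$, with equal probabilities, lowers $s^+$ on average by $\frac12Q_E(A,B)$, where, with $\delta_x=x_B-x_A$,*

$$
\begin{aligned}
Q_E(A,B)&=a_E\delta_b^2+b_E\delta_a^2-2c_E\delta_a\delta_b\\
&=b_E\delta_u^2+y_E\delta_b^2-2t_E\delta_u\delta_b\\
&=\tfrac14\left[(1+c_E)\delta_u^2+2u_E\delta_u\delta_c+y_E\delta_c^2\right].
\end{aligned}\tag{3}
$$

*(b) (Interchange.) Replacing a pendant subtree $(P,(P,B))$ with environment $E$ by $((P,P),B)$ lowers $s^+$ by*

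$$(b_Pa_B-a_Pb_B)(b_Pa_E-a_Pb_E).$$

*Proof:* A rooted tree together with the edge above it contributes its own score, plus 1 if its Fitch state is opposite to the state at the top of that edge. So in (a) the score is the sum of the scores of $A$, $B$ and $E$, plus 1 if both signs occur among their three independent states. Therefore

$$s^+(T)=s(A)+s(B)+s(E)+1-\prod_{D}(1-a_D)-\prod_{D}(1-b_D)+\prod_{D}c_D,\tag{4}$$

where $D$ runs over $A,B,E$. The average decrease is one half of $(1-a_E)\delta_a^2+(1-b_E)\delta_b^2-c_E\delta_c^2$. The three forms in (3) follow from $\delta_a+\delta_b+\delta_c=0$ and $\delta_u=\delta_a-\delta_b$.

In (b), the two scores can differ only when the four states consist of two of each sign. In that case a tree saves one change exactly when it pairs the equal signs. The decrease is thus $a_P^2b_Bb_E+b_P^2a_Ba_E-a_Pb_P(a_Bb_E+b_Ba_E)$, which factors as stated. $\square$

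For example, take $P$ to be a leaf and $B$ and $E$ to be cherries in an unrooted six-leaf tree. The calculation in (b) gives $\langle p^2q^2u^2\rangle=1/60$, the constant in Proposition 1 of Roch and Steel (2015).

## 4. Proof of Theorem 1

We use the following notation.

- A subscript $k$ refers to $P_k$, so that $u_0=u_1=u$, $b_1=p^2$ and $c_1=2pq$.
- $H=(P_1,P_2)$, and $|T|$ is the number of leaves of $T$.
- A leaf is *lone* if its sibling is not a leaf. A tree other than $P_0$ is *paired* if it has no lone leaf.
- $\Delta$ is the triangle of distributions with $b,t,y\ge0$. Its vertices, in coordinates $(b,t,y)$, are $(0,0,1)$, $(\frac13,0,0)$ and $(0,\frac13,0)$.
- $\eta=10^{-4}$, and $C$ is an absolute constant that may change from line to line.

Every numerical integral below is the integral of an explicit polynomial between rational limits.

Since $t_1\ge0$, Eqn. (1) shows that a paired tree $S$ has $t_S\ge0$, and so $y_S\le u_S$. If also $E\in\Delta$, then $0\le y_E\le u_E$, and (1) gives $(S,E)\in\Delta$. It follows that, in a paired tree, the environment of every pendant subtree other than a leaf lies in $\Delta$.

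We begin with the perfect trees. Their recursion, which also appears in Gascuel and Steel (2014), reads

$$u_{k+1}=u_k(1+c_k),\qquad y_{k+1}=\tfrac12(3u_k^2-y_k^2),\qquad b_k-b_{k+1}=\tfrac12b_k(u_k+y_k).\tag{5}$$

Put $\varepsilon_1=\frac12$ and $\varepsilon_{k+1}=\frac12\varepsilon_k^2$, so that $\varepsilon_2=\frac18$ and $\varepsilon_3=\frac1{128}$.

**Claim 1 (Perfect trees).** *For $k\ge1$:*

*(a) $-\varepsilon_k\le y_k\le u_k^2$ and $c_{k+1}\le c_k$;*

*(b) $0\le du_k/du\le\frac78(\frac43)^k$;*

*(c) $\langle1-u_k^2\rangle\le2\pi(\frac34)^{k-1}$;*

*(d) if $u_k+y_k\ge0$, then $b_k\ge b_{k+1}\ge b_{k+2}\ge\cdots$.*

*Proof:* Let $k\ge0$ and fix $c_k$. Then $u_{k+1}^2-y_{k+1}$ is affine in $u_k^2\in[0,(1-c_k)^2]$, with endpoint values $y_k^2/2$ and $c_k^2+c_k^4$. Hence $y_k\le u_k^2$ for all $k\ge1$. This gives $2(c_{k+1}-c_k)=(1-c_k)y_k-u_k^2\le0$.

Let a prime denote differentiation in $u$. The Fitch state is a nondecreasing function of the leaf states, so $a_k'\ge0\ge b_k'$. Therefore $u_k'\ge0$ and $y_k'\le3u_k'$. We have $y_1'=3u\ge0$. If $y_k'\ge0$, then $y_{k+1}'=3u_ku_k'-y_ky_k'\ge0$, because $y_k\le u_k$. Thus $y_k$ is at least its value at $u=0$, which is $-\varepsilon_k$. This proves (a).

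It also shows that $c_k'\le0$, whence

$$u_{k+1}'\le(1+c_k)u_k'\le\tfrac43(1+\varepsilon_k/4)\,u_k'.$$

Since $u_1'=1$ and $\prod_{k\ge1}(1+\varepsilon_k/4)<7/6$, we obtain (b).

For (c), put $v=u_k^2$ and $w_k=v/(1-v)$. By (a), $u_{k+1}^2\ge v(4-v)^2/9$, so

$$\frac{w_{k+1}}{w_k}\ge\frac{(4-v)^2}{9-7v+v^2}\ge\frac{16}9.$$

With $L=(4/3)^{k-1}$, this yields

$$\langle1-u_k^2\rangle\le\int_0^1\frac{2\,du}{1-u^2+L^2u^2}\le\int_0^\infty\frac{4\,du}{1+L^2u^2}=\frac{2\pi}L.$$

In (d) we have $|y_k|\le u_k$, so $y_{k+1}\ge0$. The hypothesis therefore persists for larger $k$, and (5) applies. $\square$

The next three claims estimate the effect of a doubling.

**Claim 2 (Lone leaves).** *Let $(P_0,B)$ be a pendant subtree of $T$ with environment $E$. Suppose that $B$ is paired, and that the sibling of $(P_0,B)$, if there is one, is not a leaf. Then $\langle Q_E(P_0,B)\rangle\ge1/480$.*

*Proof:* We first show that

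$$y_E\ge\tfrac34u^2-\tfrac18.\tag{6}$$

This is clear for $E=\oplus$. Otherwise $E=(S,E')$, where neither $S$ nor $E'$ is an ordinary leaf. By (1) and (2), each $D\in\{S,E'\}$ has $y_D\le\frac14+\frac32u_D^2$. Put $\phi_D=\max(y_D-\frac14,0)$. Then $\phi_D\le\frac34$ and $\phi_D^2\le\frac98u_D^2$. If $y_S$ and $y_{E'}$ are both positive, then

$$y_Sy_{E'}\le(\tfrac14+\phi_S)(\tfrac14+\phi_{E'})\le\tfrac14+\tfrac43\phi_S\phi_{E'}\le\tfrac14+\tfrac32u_Su_{E'},$$

where the middle step uses $(\frac34-\phi_S)(\frac34-\phi_{E'})\ge0$. In the other cases $y_Sy_{E'}\le\frac14$. Substitution in (1) gives (6).

Here $\delta_u\ge0$ and $\delta_c=c_B\ge0$, so the last form of (3) gives $4Q_E\ge\delta_u^2+y_Ec_B^2$. If $B=P_1$, then

$$4\langle Q_E\rangle\ge\tfrac12\int_0^1(1-u^2)\left(\tfrac34u^2-\tfrac18\right)du=\tfrac1{120}.$$

Every other paired tree has $u_B\ge u_2$. Indeed, equality holds for $P_2$. If neither child of $B$ is $P_1$, the inequality follows by induction from (1). If exactly one child is $P_1$, then induction gives $u_B\ge\frac12u[1+(1+c_1)^2]\ge u(1+c_1)=u_2$.

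Hence $\delta_u\ge u(1-u^2)/2$. Moreover, $y_Ec_B^2$ is at least $-1/32$, and it is nonnegative for $u\ge1/2$. Therefore $4\langle Q_E\rangle\ge\frac1{15}-\frac1{32}\log3>\frac1{120}$. $\square$

**Claim 3 (Unequal perfect trees).** *Let $1\le i<j$, and suppose that $E\in\Delta$ for every $p$. Then*

$$
\langle Q_E(P_i,P_j)\rangle\ \ge\
\begin{cases}
-4.6\,\eta,& (i,j)=(1,2),\\
2\,\eta,& i=1,\ j\ge3,\\
7.8\,\eta,& i=2,\\
5(3/4)^i\,\eta,& i\ge3.
\end{cases}
$$

*Proof:* Write $Q=Q_E(P_i,P_j)$. By (5) and Claim 1(a), $\delta_u\ge0$ and $\delta_c\le0$. If $\delta_b\le0$, then $\delta_a\ge|\delta_b|$. The first two forms of (3) therefore give

$$Q\ge\delta_b^2\quad\text{if }\delta_b\le0,\qquad\qquad Q\ge-\tfrac23\delta_u\delta_b\quad\text{if }\delta_b>0.\tag{7}$$

We will use the formulas

$$b_2=p^2\gamma_1,\qquad b_3=p^2\gamma_1\gamma_2,\qquad u_2+y_2=2q^2(1+2p-9p^2),$$

where $\gamma_1=p(4-3p)$ and $\gamma_2=p^2(12-20p+9p^2)$. Both $\gamma_1$ and $\gamma_2$ increase on $[0,\frac12]$, and $u_2+y_2\ge0$ for $p\le0.46$.

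*Case $(i,j)=(1,2)$.* Here $\delta_b=p^2q(3p-1)$ and $\delta_u=2pqu$. Put $R=p^2q(3p-1)(1-2p)$. By (7),

$$\langle Q\rangle\ge\int_0^{1/3}p^3q(1-3p)^2\,dp-\frac43\int_{1/3}^{1/2}R\,dp=\frac{17}{102060}-\frac{109}{174960}>-4.6\,\eta.\tag{8}$$

*Case $i=1$, $j\ge3$.* For $p\le\frac25$ we have $\gamma_1\gamma_2<1$, so $b_j\le b_3\le b_1$ by Claim 1(d). By (7) and the Cauchy–Schwarz inequality, this range contributes at least

$$\left(\int_0^{2/5}(b_1-b_3)\,dp\right)^2\Big/\int_0^{2/5}pq\,dp\ \ge\ \frac{0.0086^2}{22/375}>12.6\,\eta.$$

Now let $p>\frac25$, so that $u<\frac15$. Using $y_j\le u_j^2=(u+\delta_u)^2$ and $y_1=(3u^2-1)/2$, we find

$$12\delta_b=-6\delta_u+2(y_j-y_1)\le1-6\delta_u+2\delta_u^2+4u\delta_u-u^2.$$

The right side is negative for $\frac12\le\delta_u\le1$, and it is always at most $1-6\delta_u+6\delta_u^2$. The maximum of $x(1-6x+6x^2)$ on $[0,\frac12]$ is $(\sqrt2-1)/9$. Thus $Q\ge-(\sqrt2-1)/162$, and this range contributes at least $-\frac{\sqrt2-1}{162}\log\frac32>-10.4\,\eta$.

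*Cases with $i\ge2$.* Where $u_i+y_i\ge0$, Claim 1(d) and (7) give $Q\ge(b_i-b_{i+1})^2$. Elsewhere $u\le u_i<\varepsilon_i$ and $t_i=(u_i-y_i)/2\le\varepsilon_i$. There we have $3\delta_b=t_i-t_j-\delta_u\le\varepsilon_i-\delta_u$, so (7) gives $Q\ge-\varepsilon_i^2/18$.

For $i=2$ it follows that

$$\langle Q\rangle\ge\int_0^{9/20}p^5q^3(4-3p)^2(1+2p-9p^2)^2\,dp-\frac{\log(27/23)}{1152}>(9.25-1.40)\,\eta.$$

For $i\ge3$, consider the range where $x=u_i$ lies in $[\frac16,\frac23]$. There $u_{i-1}\ge\frac19$ and $-\frac18\le y_{i-1}\le u_{i-1}$, so $y_i\ge0$ by (5). Hence $b_i\ge(2-3x)/6$ and $b_i-b_{i+1}\ge x(2-3x)/12$. By Claim 1(b), this range contributes at least

$$\frac{16}7\left(\frac34\right)^i\int_{1/6}^{2/3}\frac{x^2(2-3x)^2}{144}\,dx=\frac{17}{30240}\left(\frac34\right)^i>5.6\left(\frac34\right)^i\eta.$$

The negative contribution has size at most $\frac{\varepsilon_i^2}{18}\log\frac{1+\varepsilon_i}{1-\varepsilon_i}\le\varepsilon_i^3/6$, which is less than $0.1(3/4)^i\eta$. $\square$

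Only the doubling of $H$ has a negative bound. That bound improves when the sibling of $H$ is small.

**Claim 4 (The exceptional pair).** *If $S\in\{P_2,P_3,H\}$ and $E\in\Delta$ for every $p$, then $\langle Q_{(S,E)}(P_1,P_2)\rangle\ge-1.6\,\eta$.*

*Proof:* Write $Q=Q_{(S,E)}(P_1,P_2)$. For $p\le\frac13$ we use (7) as before. For $\frac13\le p\le\frac12$ we will show that

$$Q\ge Q^*:=2u\delta_b^2-\tfrac23(1-2u)\delta_u\delta_b=-pq\,R\,\frac{22p-4-18p^2}{3}.\tag{9}$$

This suffices, because $\frac13\int_{1/3}^{1/2}R\,(22p-4-18p^2)\,dp<3.2\,\eta$, while the first integral in (8) exceeds $1.66\,\eta$.

On this range $Q^*\le0$, and $(\delta_u,\delta_b)$ is a nonnegative multiple of $(8u,\beta)$, where $\beta=(1-3u)(1-u)$. We need two bounds on $S$:

$$\tfrac23p^2\le b_S\le\tfrac13(1-2u),\qquad \tfrac43u\le u_S\le3u.\tag{10}$$

For $S=P_2,P_3,H$, respectively, the ratio $u_S/u$ equals

$$1+c_1,\qquad(1+c_1)(1+c_2),\qquad\tfrac12[1+c_2+(1+c_1)^2].$$

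Since $\frac49\le c_1\le\frac12$ and $0\le c_2\le\frac12$, the bounds on $u_S$ follow.

The ratio $b_S/p^2$ equals $\gamma_1$, $\gamma_1\gamma_2$ or $\frac12(\gamma_2+\gamma_1^2)$. These functions increase, and their values at $p=\frac13$ are $1$, $\frac{19}{27}$ and $\frac{23}{27}$. This gives the lower bound on $b_S$, and also the upper bound at $p=\frac13$. The upper bound at $p=\frac12$ follows from $t_S\ge0$. It holds in between by convexity, since the second derivatives of $b_S$ in $p$ are

$$12p(2-3p),\qquad24p^3q(40-105p+63p^2),\qquad2p^2(84-220p+135p^2),$$

all of which are positive on $[\frac13,\frac12]$.

As $Q$ is affine in the distribution of $E$, it is enough to check (9) at the vertices of $\Delta$. We use coordinates $(b,t,y)$ and the second form of (3).

- At $E=(0,0,1)$ we have $(S,E)=(0,b_S,1-3b_S)$. Then $Q$ decreases with $b_S$, and it equals $Q^*$ when $b_S=(1-2u)/3$.

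- At $E=(\frac13,0,0)$ we have $(S,E)=(\frac{1-u_S}3,\frac{u_S}3,0)$. Then $3Q=\delta_u[(1-u_S)\delta_u-2u_S\delta_b]$. This is nonnegative, because $u_S\le3u$ and $\beta\le1-3u$.

- At $E=(0,\frac13,0)$ we have $(S,E)=(\frac{b_S}3,\frac{1-a_S}3,u_S)$. Then $Q-Q^*$ is a nonnegative multiple of
$$4ub_S+(a_S-2u)\beta+\tfrac3{16}\left(\frac{u_S}u-2\right)\beta^2\ \ge\ (4u+\beta)\,b_S-\beta\left(\tfrac23u+\tfrac18\beta\right),$$
where we used $a_S=b_S+u_S$ and (10). The last expression is nonnegative, because $4u+\beta=1+3u^2\ge1$ and
$$\beta\left(\tfrac23u+\tfrac18\beta\right)\le\tfrac16\beta(1+2u)\le\tfrac16(1-u)^2=\tfrac23p^2\le b_S.\qquad\square$$

We can now carry out the balancing procedure sketched in Section 3. Taking $E=\oplus$ in (4) gives

$$s^+((A,B))=s^+(A)+s^+(B)-b_Ab_B.\tag{11}$$

Since $\langle s^+(P_0)\rangle=\langle p\rangle=\log2$, the limiting score per leaf of the perfect trees is

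$$\lambda=\log2-\sum_{j\ge0}2^{-j-1}\langle b_j^2\rangle.$$

Define the *excess* of $T$ to be $X(T)=\langle s^+(T)\rangle-\lambda|T|$. It is finite, because $s^+(T)\le p|T|$. By (11),

$$X(P_k)=\sum_{j\ge k}2^{k-j-1}\langle b_j^2\rangle\ge0.\tag{12}$$

**Claim 5 (Excess controls shape).** *Every rooted tree $T$ satisfies $X(T)\ge0$ and, for all $k\ge1$,*

$$Z_k(T)\le\tfrac34\,2^k+C\,(8/3)^k\,X(T).$$

*Proof:* As long as the current tree is neither perfect nor equal to $H$, apply the first available rule in this list.

1. Interchange a pendant subtree $(P_i,(P_i,B))$ with $B\ne P_i$, where either $i=0$, or $i=1$ and the current tree is paired.
2. Double at the parent of a deepest lone leaf.
3. Double a pendant subtree $(P_i,P_j)$ with $i<j$ and $(i,j)\ne(1,2)$.
4. Choose a deepest pendant copy of $H$ and double it. If its sibling is also $H$, double that too. Finally, if their parent now has two unequal children, double at the parent.

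When Rules 1 and 2 are unavailable, the tree is paired. If Rule 3 is also unavailable, every minimal imperfect pendant subtree is a copy of $H$. The sibling of a deepest copy is then either $H$ or perfect. It is not $P_1$, since Rule 1 would apply. So Rule 4 is available, and the sibling is $H$ or some $P_j$ with $j\ge2$.

Rule 1 with $i=0$ and Rule 2 reduce the number of lone leaves. The other steps keep the tree paired and reduce the number of imperfect pendant subtrees. Each step has finitely many outcomes, so the procedure stops after a bounded number of steps.

Call the expected decrease of $X$ in a step its *gain*. Every step preserves the expected number of leaves, so the gain is computed from Proposition 1.

In Rule 1, put $\rho=b_i/a_i\in(0,1)$. Both $B$ and the environment $E$ are assembled from copies of $P_i$ and $\oplus$. The inequality $b\le\rho a$ holds for these pieces and is preserved by joining. More precisely, for a join $D=(D_1,D_2)$ of such trees,

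$$\rho a_D-b_D\ge\rho(1-\rho)a_{D_1}a_{D_2}\ge\rho(1-\rho)u^2.$$

The last bound also holds for $D=\oplus$. Thus the gain is at least $\langle b_i^2(1-\rho)^2u^4\rangle$, a positive constant for $i=0,1$.

In Rule 2, the sibling of the chosen leaf is paired, and the sibling of its parent is not a leaf, since Rule 1 is unavailable. Claim 2 shows that the gain is at least $1/960$.

In Rule 3, Claim 3 shows that the gain is at least $(3/4)^i\eta$.

In Rule 4, each copy of $H$ becomes $P_2$ or $P_3$ with equal probabilities. Claims 3 and 4 give the following lower bounds on twice the gain, in units of $\eta$.

| Sibling | Doubling the copies of $H$ | Doubling at the parent |
|---|---|---|
| $P_2$ or $P_3$ | $-1.6$ | $\frac12\cdot7.8$ |
| $H$ | $-1.6-1.6$ | $\frac12\cdot7.8$ |
| $P_j$ with $j\ge4$ | $-4.6$ | $\frac12\left(7.8+5\cdot\frac{27}{64}\right)$ |

Each row has a positive sum.

We next follow $Z_k$, which is the number of leaves minus $2^k$ times the number of pendant copies of $P_k$. These copies are disjoint. A doubling at a vertex $v$ preserves the expected number of copies that avoid $v$, and creates at most one copy containing $v$. An interchange also creates at most one copy. So a step lowers the expectation of $Z_k$ by at most $3\cdot2^k$.

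A step of Rule 3 with $i\ge k$ creates no copy containing $v$, and leaves the expectation of $Z_k$ unchanged. Every other step has gain at least $(3/4)^k/C$. In all cases, then, the expected decrease of $Z_k$ is at most $C(8/3)^k$ times the gain.

Let $T^*$ be the final tree. Summing over the steps gives

$$X(T)\ge\mathbb E X(T^*),\qquad Z_k(T)\le\mathbb E Z_k(T^*)+C(8/3)^k\left[X(T)-\mathbb E X(T^*)\right].$$

The tree $T^*$ is perfect or equal to $H$, so $Z_k(T^*)\le\frac342^k$. Finally, $X(T^*)\ge0$. For perfect trees this is (12). For $H$ it follows from one more doubling, since $Q_\oplus=\delta_b^2\ge0$. $\square$

Let $K_n$ be the minimum of $K(W)=2\langle s(W)\rangle$ over unrooted trees with $n$ leaves.

**Claim 6 (Optimal trees).** *We have $K_n=2\lambda n+O(1)$. Every unrooted tree $W$ with $n$ leaves satisfies*

$$Z_k(W)\le C(8/3)^k\,[1+K(W)-K_n].$$

*There is an absolute constant $k_0$ such that $Z_k(W)=0$ whenever $K(W)=K_n$ and $2^{k+k_0}$ divides $n$.*

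*Proof:* Let $2^\nu$ be the largest power of two dividing $n$. Take one perfect tree for each term in the binary expansion of $n$, and join these trees in any order. By (11) and (12), the result has excess at most $\sum_{j\ge\nu}\langle b_j^2\rangle$. Since $b_j\le1-u_j^2$, Claim 1(c) bounds this by $C(3/4)^\nu$. As $s\le s^+$, we obtain $K_n\le2\lambda n+C(3/4)^\nu$.

Root $W$ on any edge to obtain a tree $T$. Then $\frac12K(W)=\lambda n+X(T)-\langle b_T\rangle$, and so

$$X(T)\le\tfrac12[K(W)-K_n]+\langle b_T\rangle+C(3/4)^\nu.\tag{13}$$

By (2), $b_T\le(1-u_T)/2\le p$, so $\langle b_T\rangle\le\log2$. Together with $X(T)\ge0$, this proves the estimate for $K_n$. If $n>2^k$, then $Z_k(W)\le Z_k(T)$, and the bound on $Z_k(W)$ follows from (13) and Claim 5. If $n\le2^k$, that bound is trivial.

Now suppose that $K(W)=K_n$. Let $P_m$ be a largest perfect pendant subtree of $W$, and root $W$ on the edge that cuts it off. The state of $T$ cannot be $-$ when that of $P_m$ is $+$, so $b_T\le1-a_m\le1-u_m^2$. By (13) and Claim 1(c),

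$$X(T)\le C(3/4)^{\min(m,\nu)}.$$

By the choice of $m$, either $n=2^{m+1}$ or $Z_{m+1}(T)=n$. If $m\le\nu$, Claim 5 therefore gives $2^\nu\le n\le C2^m$. In every case $\min(m,\nu)\ge\nu-C$, so $X(T)\le C(3/4)^\nu$.

A second application of Claim 5 yields

$$Z_k(T)\le2^k\left[\tfrac34+C(3/4)^{\nu-k}\right].$$

This is less than $2^k$ when $\nu-k\ge k_0$, for a large enough constant $k_0\ge1$. Since $2^k$ divides $n$, it also divides $Z_k(T)$. Hence $Z_k(W)=Z_k(T)=0$. $\square$

It remains to connect $K$ with the data. Let $\mathrm{ps}_W(\chi)$ be the parsimony score of a character $\chi$ on $W$. For an edge $e$ of a gene tree, let $|e|$ be its length and $\chi_e$ the indicator of the set of taxa below it. Put

$$K_\sigma(W)=\mathbb E\sum_e|e|\,\mathrm{ps}_W(\chi_e).$$

**Claim 7 (Passage to a single population).** *If $\tau\le1$ and $W$ minimizes $K_\sigma$, then $K(W)-K_n\le3n^2\tau$.*

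*Proof:* In Kingman's coalescent on $N$ lineages, the edges with $j<N$ descendants have expected total length $2/j$ (Fu, 1995). By exchangeability, the edge above a given $j$-set has expected length

$$\frac2j\binom Nj^{-1}=2\int_0^1p^j(1-p)^{N-j}\,\frac{dp}p,\tag{14}$$

where an absent edge has length zero. Rickert et al. (2025) use the left side in the same way for star trees. If all $n$ lineages enter the root population, its contribution to $K_\sigma(W)$ is therefore $2\int_0^1s(W)\,dp/p$. This equals $K(W)$, by the symmetry between $p$ and $q$.

In general, let $M$ be the number of coalescences below the root of $\sigma$. Then $\mathbb EM\le\binom n2\tau$. Condition on the resulting partition of the taxa into $n-M$ blocks. By (14), the root population contributes the same integral, but now with one independent state for each block.

Such a character is obtained from one with independent leaves by giving every taxon the state of the first member of its block. This changes $2pqM$ leaves on average, and each change alters the score by at most 1. The contribution thus differs from $K(W)$ by at most $2\int_0^12qM\,dp=2M$.

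Below the root, an edge with $j$ descendants has score between 1 and $j$. At any time, the sum of $j-1$ over the lineages is at most $M$, and it vanishes outside a period of length $\tau$. So this part of the gene tree contributes its total length, which does not depend on $W$, plus at most $\tau M$.

We conclude that, up to a term independent of $W$, the quantities $K_\sigma(W)$ and $K(W)$ differ by at most $(2+\tau)\binom n2\tau\le\frac32n^2\tau$. The claim follows. $\square$

The last claim is a form of the parsimony approximation of Roch and Steel (2015, Claims 1–3), which builds on Tuffley and Steel (1997).

**Claim 8 (Likelihood and parsimony).** *For small enough $\theta$, depending on $\sigma$ and $r$, all ML and MP trees minimize $K_\sigma$ with probability at least $1-2r^n\exp(-2g\theta^4)$.*

*Proof:* Implied constants in this proof depend on $\sigma$ and $r$. Apply Hoeffding's inequality to the $g$ independent genes. With the stated probability, the frequency of every site pattern is within $\theta^2$ of its expectation. Assume that this holds.

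The length of a gene tree has finite second moment, so a site carries two or more substitutions with probability $O(\theta^2)$. Hence the frequency of constant sites is $f_0=1-O(\theta)$, and the mean parsimony score per site on $W$ is

$$F_W=\theta K_\sigma(W)+O(\theta^2).$$

This proves the assertion for MP.

Let $\pi(\chi)$ be the probability of a pattern under a fitted model on $W$. Let $\mathcal L_W$ be the minimum, over branch lengths, of the average of $-\log[r\pi(\chi)]$ over sites. Giving every edge substitution probability $\theta$, and keeping only one most parsimonious extension of each pattern, we get

$$\mathcal L_W\le F_W\log\frac{r-1}\theta-2n\log(1-\theta).$$

For the reverse bound, let $x$ be the largest substitution probability of an edge. Summing over extensions gives $r\pi(\chi)\le r^nx^{\mathrm{ps}_W(\chi)}$. For constant $\chi$ we have $r\pi(\chi)\le1-x$, since two leaves separated by that edge differ with probability at least $x$. Therefore

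$$\mathcal L_W\ge\inf_{x>0}\{-F_W\log x+f_0x\}-(1-f_0)\,n\log r\ge F_W\log\frac{f_0}{F_W}-O(\theta).$$

The two bounds give $\mathcal L_W=K_\sigma(W)\,\theta\log(1/\theta)+O(\theta)$. There are finitely many topologies, so the assertion for ML follows. $\square$

Theorem 1(i) is trivial for $\tau>1$, and otherwise it follows from Claims 6, 7 and 8. For (ii), take $\tau\le1$ so small that $3n^2\tau$ is less than every nonzero value of $K(W)-K_n$. Then every minimizer of $K_\sigma$ minimizes $K$, and the last part of Claim 6 applies. $\square$

*Proof of Corollary 1:* Fix $k$ and let $n>2^{k+1}$. By (i), $Z_k(W)=o(n)$.

Consider a pendant subtree of $W$ with fewer than $2^k$ leaves. If it meets a pendant copy of $P_k$, it is contained in that copy, and its size is a power of two. The remaining such subtrees use only the $Z_k(W)$ exceptional taxa. Their leaf sets are pairwise nested or disjoint, so there are $o(n)$ of them.

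In a Yule tree, the number of clades of any fixed size $j\ge2$, divided by $n$, converges in probability to $2/(j(j+1))$ (Aldous, 1991; Rosenberg, 2006). These limits sum to 1, and

$$\sum_{i\ge1}\frac2{2^i(2^i+1)}<0.472.$$

So for large $k$, the sizes below $2^k$ that are not powers of two have total weight above $0.52$. All but $o(n)$ clades of these sizes are absent from $W$, which proves (a).

The nontrivial splits of a caterpillar form a chain, so those that occur in $W$ lie along one path. Collapsing each pendant copy of $P_k$ to a leaf shows that a path in $W$ has at most $n2^{-k}+Z_k(W)+2k$ edges. Since $k$ is arbitrary, (b) follows. $\square$

## 5. Concluding comments

In a rapid radiation with a low substitution rate, concatenation can get a positive fraction of the tree wrong, and the error takes a specific form. The true speciation order is overridden by a preference for perfectly balanced subtrees.

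The theorem has two limitations. The radiation must be short, with $\tau=o(1/n)$, and the threshold $\theta_0$ depends on the species tree. We do not know how much of the bias remains when the branch lengths and the substitution rate are small but independent of $n$.

We have also not identified the optimal shape for every $n$. When $n$ is a large power of two, part (ii) shows that it consists of a bounded number of identical perfect blocks. We conjecture that it is then the unrooted perfect tree itself.
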